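# Averaged local models and Gaussian-type functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare three nearest-neighbour regression estimators for a covariate in an infinite-dimensional Hilbert space: the local constant one, a lightly regularised local linear one, and a locally modelled one which fits a single slope along the line joining the centroid of the neighbours to the new curve. The design has a Lipschitz log-density with respect to a Gaussian law with regularly varying spectrum, the regression operator $m$ is smooth, and errors are measured in probability at a new random curve. Suppose that the eigenvalues decay like $j^{-1/\rho}$ with $0<\rho<1$, that $m$ has a Lévy Laplacian $\Delta_Lm$, and that its gradient is regular enough. Then the three errors equal $-(1-\rho)/(1+\rho)$, $1$ and $(3+\rho)/(1+\rho)$ times $h^2\Delta_Lm/2$, up to $o_P(h^2)$, where $h$ is the bandwidth. The plain average of the two cheap estimators therefore reproduces the local linear one to this order, without any inversion. A data-driven average removes the $h^2$ term altogether. For integral functionals of Brownian curves, averaging reduces the error from order $(\log n)^{-1}$ to $O_P((\log n)^{-3/2+\eta})$ for every $\eta>0$.

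**Keywords:** functional data; locally modelled regression; local linear regression; bias cancellation; Lévy Laplacian; nearest neighbours

**AMS Subject Classification:** 62G08; 62R10

Barrientos-Marin, Ferraty, and Vieu (2010) proposed to replace the functional slope of local linear regression by one scalar slope in a chosen direction. The rate they proved for this locally modelled estimator is that of the local constant one. Their spectrometric experiment suggested much more. The plain average of the two estimators predicted about as well as full local linear regression in a tenth of the time, which they attributed to errors of opposite signs. They left the choice of a good direction open. We ask whether some direction turns these observations into theorems.

An answer requires signed leading terms for all three errors, which the existing theory does not provide. For the local constant estimator, Ferraty, Mas, and Vieu (2007) give a bias term of order $h$, whose coefficient is a derivative assumed to exist. For the local linear estimator (Baíllo and Grané 2009), Berlinet, Elamine, and Mas (2011) bound the bias by $O(h^2)$. In the Gaussian case they verify their hypotheses only on a null set of very smooth points. Ferraty and Nagy (2022) obtain $O_P(h^2)$ plus a projection error, for Hilbert–Schmidt Hessians. On the minimax side, Mas (2012) treats a fixed point. Liu (2026) finds the prediction rate for bounded Lipschitz operators under a known Gaussian law and attains it with a Hermite series.

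We compute the three leading terms at a typical curve, for smooth regression operators and Gaussian-type designs. Under the hypotheses of Theorem 4.2, both observations hold for a direction which needs no tuning. Under the same hypotheses, wherever the Lévy Laplacian is nonzero, the local linear estimator is *worse* than the local constant one, and a suitable average has an error of smaller order than either.

Several ingredients are borrowed. The direction is, up to sign, the mean shift of Fukunaga and Hostetler (1975). In finite dimension, Seifert and Gasser (2000) mix local constant and local linear fits to control the variance, and Noh et al. (2017) reduce the local constant bias by changing the metric. Exponential tilting is the standard tool for Gaussian small balls (Dembo, Mayer-Wolf, and Zeitouni 1995), and randomly centred balls were studied by Dereich (2003). Our Lemma A.4 is a quantitative version, for the present setting, of a formula of Lebowitz, Percus, and Verlet (1967). The Laplacian and its link with spherical means are due to Lévy (1951).

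Sections 1 and 2 define the estimators, Section 3 works out the Brownian case, and Section 4 states the general results. The proofs are in the appendices.

## 1. Position of the problem

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. We observe $n$ independent copies $(\mathcal X_i,Y_i)$ of a pair in $\mathcal H\times\mathbb R$ satisfying
$$Y=m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon|\mathcal X)=0,\qquad \mathbb E(\varepsilon^2|\mathcal X)\text{ bounded}.$$
The target is $m(\chi)$, where $\chi$ is an independent copy of $\mathcal X$. The symbols $O_P$ and $o_P$ refer to the sample and $\chi$ jointly.

The bandwidth $h$ is the distance from $\chi$ to its $(k+1)$th nearest neighbour. For a kernel $K$, let $\omega_i$ be weights proportional to $K(\|\mathcal X_i-\chi\|/h)$ and summing to one. Put
$$\bar{\mathcal X}=\sum_i\omega_i\mathcal X_i,\qquad \bar Y=\sum_i\omega_iY_i,\qquad d=\chi-\bar{\mathcal X},$$
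$$\hat\Gamma=\sum_i\omega_i(\mathcal X_i-\bar{\mathcal X})\otimes(\mathcal X_i-\bar{\mathcal X}),\qquad \hat c=\sum_i\omega_i(Y_i-\bar Y)(\mathcal X_i-\bar{\mathcal X}).$$
The local constant and local linear regression estimators are
$$m_{\rm LCRE}=\bar Y,\qquad m_{\rm LLRE}=\bar Y+\langle\hat\Gamma^\dagger\hat c,d\rangle .$$
Here $\hat\Gamma^\dagger$ inverts $\hat\Gamma$ on the eigenspaces with eigenvalue above $k^{-1/4}$ and vanishes on the others. This cut-off will prove low enough to be asymptotically negligible.

## 2. Local modelling along the centroid direction

### 2.1. *Building of the estimator*

Given $\theta\in\mathcal H$, minimise $\sum_i\omega_i(Y_i-a_0-a_1\langle\theta,\mathcal X_i-\chi\rangle)^2$ over $(a_0,a_1)\in\mathbb R^2$. The fitted intercept is the locally modelled estimator with direction $\theta$:
$$m_\theta=\bar Y+\frac{\langle\theta,\hat c\rangle\,\langle\theta,d\rangle}{\langle\theta,\hat\Gamma\theta\rangle}.$$
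We take $\theta=d$ and call the result $m_{\rm LMRE}$. Once the neighbours are found, it costs $O(k)$ inner products and vector additions, and it has no regularisation parameter.

### 2.2. *Three averages*

Define the data-driven weight
$$\hat\alpha=\frac{h^2-2\|d\|^2}{2(h^2-\|d\|^2)}.$$
We study
$$\begin{aligned}
m_{\rm AVE}&=\tfrac12(m_{\rm LCRE}+m_{\rm LMRE}),\\
m_{\rm FULL}&=m_{\rm LCRE}+\hat\alpha\,(m_{\rm LLRE}-m_{\rm LCRE}),\\
m_{\rm FAST}&=m_{\rm LCRE}+\tfrac12\hat\alpha\,(m_{\rm LMRE}-m_{\rm LCRE}).
\end{aligned}$$
None of them uses any knowledge of the design.

### 2.3. *Interpretation and comments*

In finite dimension, the local constant bias contains a term depending on the gradient of the design density, so no universal mixture with the local linear fit cancels it.

In infinite dimension, the neighbours lie nearly on a sphere around $\chi$, and their centroid is pulled towards the mean curve. The effect of this pull on $m$ is a sum over many coordinates. By Gaussian integration by parts, the sum concentrates around a weighted trace of the Hessian. Thus the drift and the curvature contribute multiples of the same quantity, and they can be made to cancel.

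## 3. The averages in action

Let $\mathcal X$ be a Brownian motion in $L^2[0,1]$, and let
$$m(x)=\int_0^1f(x(s))\,ds,$$
where $f\in C^3(\mathbb R)$ has bounded second and third derivatives. Put $I=\int_0^1f''(\chi(s))\,ds$ and $\ell=\log(n/k)$.

**Proposition 3.1.** *Let $K$ satisfy* (H4) *below, and let $n^a\le k=o(n)$ for some $a>0$. For every $\eta>0$, the errors are as follows, up to $O_P(\ell^{-3/2+\eta})$.*

| Estimator | Estimator minus $m(\chi)$ |
|---|---|
| $m_{\rm LCRE}$ | $-3I/(64\ell)$ |
| $m_{\rm LMRE}$ | $21I/(64\ell)$ |
| $m_{\rm LLRE}$ | $9I/(64\ell)$ |
| $m_{\rm AVE}$ | $9I/(64\ell)$ |
| $m_{\rm FULL}$ and $m_{\rm FAST}$ | $0$ |

Where $I\ne0$, the local linear error is three times as large as the local constant one. No $k$ in the stated range brings either below order $(\log n)^{-1}$. With $k=\lceil\sqrt n\rceil$, the inversion-free estimator $m_{\rm FAST}$ has error $O_P((\log n)^{-3/2+\eta})$.

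## 4. Asymptotic properties

The first two hypotheses concern the design.

**(H1)** The law of $\mathcal X$ is $P=e^{-V}\gamma$. Here $V$ is Lipschitz, and $\gamma$ is a centred Gaussian law with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$.

**(H2)** $\mathcal N(t)=\#\{j:\lambda_j\ge1/t\}$ is regularly varying at infinity with index $\rho\in[0,1)$.

Hypothesis (H1) plays the part of a smooth positive density, and it allows dependent non-Gaussian coordinates. In (H2), eigenvalues $\lambda_j\sim cj^{-\tau}$ give $\rho=1/\tau$, and exponentially decaying ones give $\rho=0$.

Write $x_j=\langle x,e_j\rangle$, and let $\partial_j$ be the derivative along $e_j$.

**(H3)** $m$ has an $L$-Lipschitz gradient, and each $\partial_j^2m$ exists and is $L$-Lipschitz.

**(H4)** $K$ is bounded and measurable, vanishes outside $[0,1)$, and satisfies $K(u)\ge c(1-u)^q$ on $[0,1)$ for some $c>0$ and $q\ge0$.

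The uniform, triangle and quadratic kernels satisfy (H4). For $t>0$, put
$$c_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad u_j=1-c_j,\qquad S_p=\sum_jc_j^p,\qquad N=S_1 .$$
From now on $t=t_n$ is the unique solution of
$$\sum_j\{\log(1+t\lambda_j)-c_ju_j\}=2\log(n/k).\tag{1}$$

**(H5)** $k/n\to0$ and $\log t=o(\log k)$.

This holds whenever $n^a\le k=o(n)$ for some $a>0$. The number $N$ is the effective dimension of the neighbourhood. Appendix 1 shows that
$$N\to\infty,\qquad N/t\to0,\qquad S_2/S_1\to1-\rho,\qquad S_3/S_2\to1-\rho/2.\tag{2}$$
Finally, fix any $\eta>0$ and set
$$\Delta_p=\frac1{S_p}\sum_jc_j^p\,\partial_j^2m(\chi),\qquad s_n^2=\sum_j\lambda_ju_j^2\,\mathbb E_\gamma(\partial_jm)^2,$$
$$r_n=N^\eta\Big(\frac{\sqrt N}t+s_n\Big)+\Big(\frac Nt\Big)^{3/2}.$$

**Theorem 4.1.** *Under* (H1)–(H5), *the following statements hold.*

(i) $th^2=2S_1-S_2+O_P(\sqrt N)$ *and* $t\|d\|^2=S_1-S_2+O_P(N^{1/2+\eta})$.

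(ii) $m_{\rm LCRE}-m(\chi)=-\dfrac{S_2}{2t}\,\Delta_2+O_P(r_n)$.

(iii) $m_{\rm LLRE}-m_{\rm LCRE}=\dfrac{S_1}{t}\,\Delta_2+O_P(r_n)$.

(iv) *If $\rho>0$, then*
$$m_{\rm LMRE}-m_{\rm LCRE}=\frac{S_1-S_2}{t}\Big(\Delta_2+\frac{S_3}{S_2-S_3}\,\Delta_3\Big)+O_P(r_n).$$

(v) *If $\theta\ne0$ is fixed and $\theta_j^2=O(\lambda_j)$, then $m_\theta-m_{\rm LCRE}=O_P(r_n)$.*

By (i), $h^2$ has the order of $N/t$. The next hypothesis makes $r_n$ of smaller order when $\eta$ is small.

**(H6)** Either $\rho>1/2$, or $\mathbb E_\gamma(\partial_jm)^2=O(\lambda_j)$.

The second alternative asks the gradient to be as smooth as the curves, and it gives $s_n=O(\sqrt N/t)$. The last hypothesis gives $\Delta_2$ and $\Delta_3$ a common limit.

**(H7)** The Lévy Laplacian $\Delta_Lm(x)=\lim_{J\to\infty}J^{-1}\sum_{j\le J}\partial_j^2m(x)$ exists for $\gamma$-almost every $x$.

This Laplacian detects pointwise nonlinearities, as in Section 3. It vanishes when the Hessian is compact, so the next result does not conflict with Ferraty and Nagy (2022).

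**Theorem 4.2.** *Assume* (H1)–(H7), *and put $B=\tfrac12h^2\Delta_Lm(\chi)$. Then*
$$m_{\rm LCRE}-m(\chi)=-\frac{1-\rho}{1+\rho}B+o_P(h^2),\qquad m_{\rm LLRE}-m(\chi)=B+o_P(h^2).$$
*If moreover $\rho>0$, then*
$$m_{\rm LMRE}-m(\chi)=\frac{3+\rho}{1+\rho}B+o_P(h^2),\qquad m_{\rm AVE}=m_{\rm LLRE}+o_P(h^2).$$

The weight $1/2$ thus depends neither on $\rho$, nor on $V$, nor on the kernel. Theorem 4.1(v) shows that a fixed direction such as $e_j$ has no effect at this order.

**Theorem 4.3.** (i) *Under* (H1)–(H5), $m_{\rm FULL}-m(\chi)=O_P(r_n)$. *Under* (H1)–(H6), *this error is $o_P(h^2)$.*

(ii) *Under* (H1)–(H7) *with $\rho>0$, $m_{\rm FAST}-m(\chi)=o_P(h^2)$.*

The proofs separate sampling error from bias. Given $(\chi,h)$, let $\nu$ be the probability proportional to $K(\|x-\chi\|/h)P(dx)$. The *population version* of a statistic replaces weighted sample moments by the moments of $(x,m(x))$ under $\nu$. For $m_{\rm LLRE}$ it uses the exact solution of the normal equations, which exists with probability tending to one by Lemma A.5.

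**Lemma 4.4.** *Under* (H1)–(H5), *Theorem 4.1 holds for the population versions.*

**Lemma 4.5.** *Under the hypotheses of the corresponding part of Theorem 4.1, $d$ and each estimator differ from their population versions by $o_P(1/t)$.*

These lemmas give Theorem 4.1. They are proved in Appendix 3, together with Theorems 4.2 and 4.3.

## 5. Perspectives and conclusion

Under the hypotheses of Theorem 4.2 with $\rho>0$, one slope along the centroid direction makes twice the correction of a full functional slope, to leading order. Half of this correction reproduces local linear regression, and the fraction $(1-\rho)/4$ removes the leading bias.

The results have limits. They are asymptotic, and the effective dimension grows slowly with $n$. They do not rank the estimators when the leading terms vanish, and they make no minimax claim. They also do not describe the original spectrometric experiment, which used a fixed eigenfunction and a small sample. It remains open whether the factor two persists for designs singular with respect to every Gaussian law.

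## Appendix 1. Remarks on the hypotheses

*On* (H5). Each term of (1) increases from $0$ to $\infty$ with $t$, so $t_n$ is well defined and tends to infinity. The $j$th term is at least $\log(t\lambda_j)-1/4$. Hence $2\log n\ge J\log t-O(1)$ for every fixed $J$, and $\log t=o(\log n)$.

*On* (2). Dominated convergence gives $N/t=\sum\lambda_ju_j\to0$. Moreover,
$$S_p=p\int_0^\infty\frac{x^{p-1}}{(1+x)^{p+1}}\,\mathcal N(t/x)\,dx\sim p\,\mathrm{Beta}(p-\rho,1+\rho)\,\mathcal N(t).$$
Here domination follows from monotonicity for $x\ge1$. For $x\le1$ it follows from Potter's bound $\mathcal N(t/x)\le2x^{-(1+\rho)/2}\mathcal N(t)$, valid for large $t$. Thus $N\to\infty$ and $S_{p+1}/S_p\to1-\rho/p$.

*On* (H6). Since $\lambda_ju_j^2\le1/t$, we always have $s_n=O(t^{-1/2})$. If $\rho>1/2$, this gives $N^\eta s_n=o(N/t)$ for small $\eta$. Under the second alternative, $s_n^2=O(\sum\lambda_j^2u_j^2)=O(N/t^2)$. In both cases $r_n=o(N/t)$ for small $\eta$.

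*On* (H7). By summation by parts, $\Delta_p$ is an average of the Cesàro means in (H7), with weights $J(c_J^p-c_{J+1}^p)/S_p$. These are nonnegative, sum to one, and tend to zero for each fixed $J$. Hence $\Delta_p\to\Delta_Lm(\chi)$ almost surely.

## Appendix 2. Preliminary technical lemmas

Assume (H1)–(H5). The exponent $\eta>0$ is arbitrarily small and may change from line to line. Let $C$ be the diagonal operator with entries $c_j$. Rescale by putting
$$y=\sqrt t\,(x-\chi),\quad R=\|y\|^2,\quad H=th^2,\quad H_0=2S_1-S_2,$$
$$F(y)=t\{m(x)-m(\chi)\},\qquad \tilde V(y)=V(x).$$
Given $\chi$, let $G$ be the probability proportional to $e^{-R/2}\gamma$, and write $G\xi$ for the expectation of $\xi$. Under $G$, the vector $y$ is Gaussian with covariance $C$ and mean $b$, where $b_j=-\sqrt t\,u_j\chi_j$. Therefore
$$GR=N+\|b\|^2,\qquad \sigma^2:=\operatorname{Var}_GR=2S_2+4\langle Cb,b\rangle .$$

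Since $P\ll\gamma$, an $O_P$ bound for a function of $\chi$ may be checked with $\chi\sim\gamma$. In that case the $b_j$ are independent centred normal variables with variances $c_ju_j$. Hence
$$\big|\|b\|^2-(S_1-S_2)\big|+\big|\langle Cb,b\rangle-(S_2-S_3)\big|\le M\sqrt N,\qquad\|\nabla m(\chi)\|\le M\tag{A1}$$
holds with probability arbitrarily close to one when $M$ is large. The symbols $\lesssim$ and $O(\cdot)$ denote bounds valid for large $n$, uniformly on such events and in the coordinate indices. Their constants may depend on $M$ and $\eta$. On (A1), $\sigma^2\asymp N$ and $GR=H_0+O(\sqrt N)$.

**Lemma A.1.** *On* (A1), *the density $\pi$ of $R$ under $G$ satisfies $\sup|\pi^{(i)}|\lesssim N^{-(i+1)/2}$ for $0\le i\le3$. For each fixed $M'$, one has $\pi(r)\gtrsim N^{-1/2}$ when $|r-H_0|\le M'\sqrt N$.*

*Proof.* Since $c_j\le1$, concavity of the logarithm gives
$$|Ge^{\mathrm izR}|\le\prod_j(1+4z^2c_j^2)^{-1/4}\le(1+4z^2)^{-S_2/4}.$$
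Fourier inversion yields the upper bounds. The $p$th cumulant of $R$ is
$$2^{p-1}(p-1)!\sum_j(c_j^p+pc_j^{p-1}b_j^2)=O(N).$$
So $(R-GR)/\sigma$ is asymptotically standard normal along any sequence satisfying (A1). Its characteristic function is bounded by $(1+S_2z^2/\sigma^2)^{-1}$. By dominated convergence, its density converges uniformly to the normal density, which gives the lower bound. ∎

**Lemma A.2.** $H=H_0+O_P(\sqrt N)$.

*Proof.* Let $Z=\int e^{-R/2}d\gamma$. By (1),
$$2\log Z=-\sum_j\log(1+t\lambda_j)-\sum_jc_j\chi_j^2/\lambda_j=-2\log(n/k)-H_0+O_P(\sqrt N).$$
Fix $z\in\mathbb R$ and put $r=H_0+z\sqrt N$. Then
$$P(R\le r\,|\,\chi)=e^{-V(\chi)+o(1)}Z\int_0^re^{v/2}\pi(v)\,dv.$$
On (A1), the logarithm of the integral is $r/2+O(\log N)$ by Lemma A.1. Thus
$$\log\{nP(R\le r\,|\,\chi)/k\}=\sqrt N\,(z/2+\zeta_n)+O(\log N),$$
where $\zeta_n$ is tight and does not depend on $z$.

Take $z$ large. With probability close to one, the expected number of observations with $R\le H_0+z\sqrt N$ exceeds $ke^{\sqrt N}$, and that with $R\le H_0-z\sqrt N$ is below $ke^{-\sqrt N}$. The inequalities of Chebyshev and Markov for these binomial counts finish the proof. ∎

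From now on we also impose $|H-H_0|\le M\sqrt N$. Put
$$w(r)=K(\sqrt{r/H})\,e^{(r-H)/2}\,1_{[0,H)}(r).$$
Then $\nu$ is proportional to $w(R)e^{-\tilde V}G$. Let $\nu_0$ be the probability proportional to $w(R)G$. As $h\to0$, we have $d\nu/d\nu_0\asymp1$.

Write $\xi=\mathcal O(a)$ if $\|\xi\|_{L^p(G)}\lesssim a$ for every fixed $p<\infty$. Since $\|C\|\le1$, the Gaussian $L^p$ Poincaré inequality (Pisier 1986) gives, for locally Lipschitz $\xi$,
$$\|\nabla\xi\|=\mathcal O(a)\ \Longrightarrow\ \xi-G\xi=\mathcal O(a).\tag{A2}$$
Derivatives of Lipschitz maps are understood almost everywhere.

**Lemma A.3.**

(i) $Gw(R)\gtrsim N^{-1/2}\int w\gtrsim N^{-q-1/2}$.

(ii) *If $\xi=\mathcal O(a)$, then $\|\xi\|_{L^4(\nu)}+\|\xi\|_{L^4(\nu_0)}\lesssim aN^\eta$.*

(iii) $\|R-H\|_{L^2(\nu)}\lesssim\log N$.

(iv) $\|y\|=\mathcal O(\sqrt N)$ *and* $\langle Cy,y\rangle^{-1}=\mathcal O(1/N)$.

*Proof.* By (H4), $w\gtrsim N^{-q}$ on $[H-2,H-1]$, whereas $\int_0^{H-\sqrt N}w\lesssim e^{-\sqrt N/2}$. Lemma A.1 then gives (i).

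It follows that the densities of $\nu$ and $\nu_0$ with respect to $G$ are $\lesssim N^{q+1/2}e^{(R-H)/2}1_{\{R<H\}}$. This gives (ii), on taking $p$ large. It also gives $\nu(R<H-z)\lesssim N^{q+1/2}e^{-z/2}$, and hence (iii).

The first part of (iv) follows from (A2) and $GR\lesssim N$. For the second, integrate
$$Ge^{-z\langle Cy,y\rangle}\le\prod_j(1+2zc_j^2)^{-1/2}\le(1+2z)^{-S_2/2}$$
against $z^{p-1}dz$ on $(0,\infty)$. ∎

The next lemma is the main step. Its error term lies inside the factor $C$, which is what allows the local covariance operator to be inverted.

**Lemma A.4.** *Suppose that $\nabla\varphi$ is $\Lambda$-Lipschitz and $\|\nabla\varphi(0)\|\le\Lambda\sqrt N$. Then*
$$\operatorname{Cov}_\nu(\varphi,y)=C\big\{G\nabla\varphi-2\sigma^{-2}\operatorname{Cov}_G(\varphi,R)\,b+z\big\},\qquad\|z\|\lesssim\Lambda N^\eta .$$

*Proof.* We may take $\Lambda=1$. Then $\|\nabla\varphi\|$ and $\varphi-G\varphi$ are $\mathcal O(\sqrt N)$. Let $a$ be a unit vector with finitely many nonzero coordinates, and put
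$$\kappa=\frac{2\langle a,b\rangle}{\sigma^2},\qquad \xi=\frac{\langle a-\kappa C(y+b),y\rangle}{\langle Cy,y\rangle},\qquad v=a-\kappa C(y+b)-\xi Cy .$$
Then $|\kappa|\lesssim N^{-1/2}$. Also $\langle v,y\rangle=0$, so $v$ is tangent to the level sets of $R$.

Since $G\langle C(y+b),y\rangle=\sigma^2/2$, the numerator of $\xi$ is centred. Its gradient is $\mathcal O(1)$. By (A2) and Lemma A.3(iv), $\xi$ and $\|\nabla\xi\|$ are $\mathcal O(1/N)$, and $\|v\|=\mathcal O(1)$.

Gaussian integration by parts reads $G\langle v,\nabla\Psi\rangle=G[\Psi\,\delta(v)]$, where $\delta(v)=\langle C^{-1}v,y-b\rangle-\operatorname{div}v$. Here
$$\delta(a)=\langle C^{-1}a,y-b\rangle,\qquad \delta(C(y+b))=R-GR,$$
$$\delta(\xi Cy)=\xi\{\langle y,y-b\rangle-N\}-\langle\nabla\xi,Cy\rangle=\mathcal O(N^{-1/2}).$$
Apply the formula to $\Psi w(R)e^{-\tilde V}$ with $\Psi=\varphi-\mathbb E_\nu\varphi$. For smooth compactly supported $w$, tangency removes the term containing $w'$. The resulting identity extends to our $w$ by approximation. Thus
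$$\mathbb E_\nu\langle v,\nabla\varphi\rangle=\operatorname{Cov}_\nu\big(\varphi,\langle C^{-1}a,y\rangle+D\big),\qquad D=-\kappa(R-H)-\delta(\xi Cy)+\langle v,\nabla\tilde V\rangle .$$
We have $\|\nabla\tilde V\|\lesssim t^{-1/2}\lesssim N^{-1/2}$. Lemma A.3 therefore gives $\|D\|_{L^2(\nu)}\lesssim N^{\eta-1/2}$ and $|\operatorname{Cov}_\nu(\varphi,D)|\lesssim N^\eta$.

For the left side, (A2) and one more integration by parts give
$$\langle a,\nabla\varphi\rangle=\langle a,G\nabla\varphi\rangle+\mathcal O(1),\qquad\langle C(y+b),\nabla\varphi\rangle=\operatorname{Cov}_G(\varphi,R)+\mathcal O(\sqrt N).$$
Also $\xi\langle Cy,\nabla\varphi\rangle=\mathcal O(1)$. By Lemma A.3(ii),
$$\operatorname{Cov}_\nu(\varphi,\langle C^{-1}a,y\rangle)=\langle a,G\nabla\varphi\rangle-\kappa\operatorname{Cov}_G(\varphi,R)+O(N^\eta).$$
This holds uniformly in $a$, which proves the lemma. ∎

Let $\mu$ and $\Gamma$ be the mean and covariance of $y$ under $\nu$. Put
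$$g=\nabla F(0),\qquad T=\sum_jc_j^2\,G\partial_j^2F,\qquad Qa=a-4\sigma^{-2}\langle Cb,a\rangle b .$$
Then $\|g\|\lesssim\sqrt t$, $|T|\le LS_2$ and $Qb=2S_2\sigma^{-2}b$. Also $Q^{-1}a=a+2S_2^{-1}\langle Cb,a\rangle b$, so $Q$ and $Q^{-1}$ have norms $O(1)$.

**Lemma A.5.** *One has $\Gamma=C(Q+E)$ with $\|E\|\lesssim N^{\eta-1/2}$. The equation $\Gamma\psi=\operatorname{Cov}_\nu(F,y)$ has a unique solution, and*
$$\|\psi-G\nabla F+(T/S_2)b\|\lesssim N^\eta,\qquad\|\psi-g\|\lesssim\sqrt N .$$

*Proof.* The first claim is Lemma A.4 for $\varphi=\langle a,y\rangle$, with $\Lambda=\|a\|N^{-1/2}$ and $\operatorname{Cov}_G(\varphi,R)=2\langle a,Cb\rangle$. In particular, $Q+E$ has an inverse of norm $O(1)$.

Next take $\varphi=F-\langle g,y\rangle$ and $\Lambda=L$. Integration by parts gives $\operatorname{Cov}_G(\varphi,R)=T+2\langle G\nabla\varphi,Cb\rangle$. Hence
$$\operatorname{Cov}_\nu(\varphi,y)=C(Q\psi_1+z),\qquad\psi_1=G\nabla\varphi-(T/S_2)b,$$
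with $\|z\|\lesssim N^\eta$ and $\|\psi_1\|\lesssim\sqrt N$. The solution is $\psi=g+\psi_1+(Q+E)^{-1}(z-E\psi_1)$. ∎

Because $\|g\|$ can be much larger than $\sqrt N$, we also need coordinatewise estimates. Call a vector *negligible* if it equals $z'+z''$ with
$$|z'_j|\lesssim N^{-1/2}c_j|b_j|\ \text{ for all }j,\qquad\|z''\|\lesssim N^{1/2+\eta}t^{-1/2}.$$
A negligible vector has norm $O(N^\eta)$.

**Lemma A.6.** *The vectors $\mu-b$ and $\Gamma\mu-\beta Cb$ are negligible for some scalar $\beta=O(1)$. If $\rho>0$, then $\beta\asymp1$.*

*Proof.* First consider the mean $\mu_0$ and covariance $\Gamma_0$ under $\nu_0$. Put
$$W(z)=\frac{Gw(R+z)}{Gw(R)}=\frac{\int w(r)\pi(r-z)\,dr}{Gw(R)}.$$
Then $W(0)=1$. Lemmas A.1 and A.3(i) give $\sup|W^{(i)}|\lesssim N^{-i/2}$ for $0\le i\le3$. For independent standard exponential variables $U,U'$, let
$$W_j=\mathbb EW(2c_jU),\qquad W_{ij}=\mathbb EW(2c_iU+2c_jU').$$
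We claim that
$$\mathbb E_{\nu_0}y_j=b_jW_j,\qquad\mathbb E_{\nu_0}y_iy_j=1_{\{i=j\}}c_jW_j+b_ib_jW_{ij}.$$
After multiplication by $Gw(R)$, these identities are linear in $w$, so it suffices to check them for $w(r)=e^{\mathrm izr}$. That weight multiplies the mean and the variance of $y_j$ by $(1-2\mathrm izc_j)^{-1}$, which is the characteristic function of $2c_jU$. This proves the claim.

Now $W_j=1+O(c_jN^{-1/2})$, so $\mu_0-b$ is negligible. The function $W(z+z')-W(z)W(z')$ vanishes on both axes. For $z,z'\ge0$, its mixed derivative is $\kappa_0+O((z+z')N^{-3/2})$, where $\kappa_0=W''(0)-W'(0)^2=O(1/N)$. Therefore
$$W_{ij}-W_iW_j=4c_ic_j\{\kappa_0+O(N^{-3/2})\}.$$
With $\beta=1+4\kappa_0\langle Cb,b\rangle$, it follows that
$$(\Gamma_0\mu_0)_i=c_ib_iW_i^2+b_i\sum_j(W_{ij}-W_iW_j)W_jb_j^2=c_ib_i\{\beta+O(N^{-1/2})\}.$$

To pass to $\nu$, note that $\tilde V-G\tilde V$ is $\mathcal O(t^{-1/2})$ and is bounded on $\{R<H\}$. Thus $\|d\nu/d\nu_0-1\|_{L^2(\nu_0)}\lesssim N^\eta t^{-1/2}$. For unit vectors $a$, we have $\langle a,y-b\rangle=\mathcal O(1)$. The Cauchy–Schwarz inequality and Lemma A.3(ii) give
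$$\|\mu-\mu_0\|+\|\Gamma-\Gamma_0\|\lesssim N^\eta t^{-1/2}.$$
Since $\|\Gamma\|\lesssim1$ and $\|\mu_0\|\lesssim\sqrt N$, the first assertion follows.

Finally, this assertion and Lemma A.5 give two evaluations:
$$\langle\mu,\Gamma\mu\rangle=\beta\langle Cb,b\rangle+O(N^{1/2+\eta})=2S_2\sigma^{-2}\langle Cb,b\rangle+O(N^{1/2+\eta}).\tag{A3}$$
If $\rho>0$, then $\langle Cb,b\rangle\asymp N$ by (2) and (A1), and so $\beta\asymp1$. ∎

The last lemma uses the randomness of $\chi$. Write $A\approx A'$ when $A-A'=O_P(tr_n)$.

**Lemma A.7.**

(i) $T\approx S_2\Delta_2$.

(ii) $-\langle G\nabla F,C^{p-2}b\rangle\approx S_p\Delta_p$ *for $p=2,3$.*

(iii) $GF\approx-S_2\Delta_2/2$.

(iv) *If $z$ is negligible, then $\langle g,z\rangle\approx0$ and $\langle\psi,z\rangle\approx0$.*

*Proof.* Take $\chi\sim\gamma$. Under $G$, $x$ is Gaussian with mean $C\chi$ and covariance $C/t$, and $\mathbb E\,G\|x-\chi\|^2=H_0/t\le2N/t$. By (H3),
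$$\sum_jc_j^p\,G\partial_j^2m=S_p\Delta_p+O_P(N^{3/2}t^{-1/2}).\tag{A4}$$
This proves (i).

(ii) For an $L$-Lipschitz map $\Phi:\mathcal H\to\mathcal H$, put
$$\mathcal I(\Phi)=\sum_j\{tu_j\chi_j\Phi_j(\chi)-c_j\partial_j\Phi_j(\chi)\}.$$
This is a Gaussian divergence, because $tu_j\lambda_j=c_j$. Its second moment is (Nualart 2006, Proposition 1.3.1)
$$\mathbb E\,\mathcal I(\Phi)^2=t^2\sum_j\lambda_ju_j^2\,\mathbb E\Phi_j^2+\sum_{i,j}c_ic_j\,\mathbb E(\partial_i\Phi_j\,\partial_j\Phi_i).\tag{A5}$$
The last sum is at most $\sum_ic_i^2\,\mathbb E\|\partial_i\Phi\|^2\le L^2N$.

Take $\Phi(\chi)=C^{p-2}G\nabla m$, which is $L$-Lipschitz. We have $t^2\lambda_ju_j^2\le t$ and $\mathbb E\|G\nabla m-\nabla m(\chi)\|^2\le2L^2N/t$. Thus (A5) is at most $2t^2s_n^2+5L^2N$. On the other hand,
$$\mathcal I(\Phi)=-\langle G\nabla F,C^{p-2}b\rangle-\sum_jc_j^p\,G\partial_j^2m .$$
Now use (A4).

(iii) Let $x\sim G$, and let $\zeta$ be an independent centred Gaussian vector with covariance $C^2/t$. Put $\mathcal Mm(\chi)=\mathbb E\{m(x+\zeta)|\chi\}$. Differentiating along $x+\sqrt s\,\zeta$ gives
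$$t(\mathcal Mm-Gm)=\frac12\int_0^1\sum_jc_j^2\,\mathbb E\{\partial_j^2m(x+\sqrt s\,\zeta)|\chi\}\,ds\approx\frac{S_2\Delta_2}2 .$$
Given $\chi$, the $j$th coordinate of $x+\zeta$ has mean $c_j\chi_j$ and variance $(c_j+c_j^2)/t=\lambda_j(1-c_j^2)$. By Mehler's formula, $\mathcal M$ multiplies the Hermite coefficient of multi-index $(l_j)$ by $\prod_jc_j^{l_j}$. The map $m\mapsto\mathcal I(\nabla m)$ multiplies it by $t\sum_jl_ju_j$. Since $0\le1-\prod_jc_j^{l_j}\le\sum_jl_ju_j$, Parseval's identity and (A5) yield
$$t\|\mathcal Mm-m\|_{L^2(\gamma)}\le\|\mathcal I(\nabla m)\|_{L^2(\gamma)}\le ts_n+L\sqrt N .$$
As $GF=t(Gm-m(\chi))$, this proves (iii).

(iv) By Lemma A.5, both inner products are $\lesssim N^{-1/2}\sum_jc_j|g_jb_j|+N^{1/2+\eta}$. Two applications of the Cauchy–Schwarz inequality give
$$\mathbb E\sum_jc_j|g_jb_j|\le t\sum_jc_ju_j\{\lambda_j\mathbb E(\partial_jm)^2\}^{1/2}\le\sqrt N\,ts_n .\qquad∎$$

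## Appendix 3. Proofs of main results

*Proof of Lemma 4.4.* (i) The population version of $d$ is $-\mu/\sqrt t$. The claim follows from (A1) and Lemmas A.2 and A.6.

(ii) The local constant error, multiplied by $t$, is $\mathbb E_\nu F$. With $\varphi=F-\langle g,y\rangle$,
$$\mathbb E_\nu F=GF+(\mathbb E_\nu\varphi-G\varphi)+\langle g,\mu-b\rangle .$$
The middle term is $O(N^{1/2+\eta})$, by (A2) and Lemma A.3(ii). Lemmas A.6 and A.7 then give $\mathbb E_\nu F\approx-S_2\Delta_2/2$.

(iii) The local linear correction, multiplied by $t$, is $-\langle\psi,\mu\rangle$. By Lemmas A.5–A.7,
$$-\langle\psi,\mu\rangle\approx-\langle G\nabla F,b\rangle+\frac T{S_2}\|b\|^2\approx S_2\Delta_2+(S_1-S_2)\Delta_2=S_1\Delta_2 .$$

(iv) The locally modelled correction, multiplied by $t$, is $-\langle\psi,\Gamma\mu\rangle\|\mu\|^2/\langle\mu,\Gamma\mu\rangle$. The same lemmas give
$$-\beta^{-1}\langle\psi,\Gamma\mu\rangle\approx-\langle\psi,Cb\rangle\approx S_3\Delta_3+(S_2-S_3)\Delta_2 .$$
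By (A1) and (A3),
$$\frac{\beta\|\mu\|^2}{\langle\mu,\Gamma\mu\rangle}=\frac{S_1-S_2}{S_2-S_3}+O(N^{\eta-1/2}).$$
This ratio is bounded and $|\Delta_p|\le L$, so multiplying the two expansions proves (iv).

(v) The correction, multiplied by $t$, is $-\langle\psi,\Gamma\theta\rangle\langle\theta,\mu\rangle/\langle\theta,\Gamma\theta\rangle$. By Lemma A.5, $|\langle\psi,\Gamma\theta\rangle|\lesssim\sqrt t$. By the same lemma and the Cauchy–Schwarz inequality,
$$\langle\theta,\Gamma\theta\rangle=\langle C\theta,\theta\rangle-4\sigma^{-2}\langle Cb,\theta\rangle^2+o(1)\ge2S_2\sigma^{-2}\langle C\theta,\theta\rangle+o(1)\gtrsim1 .$$
Under $\gamma$, the variables $\sqrt t\,\theta_jb_j$ are independent and centred, with variances $O(c_j^2)$. Hence $\sqrt t\langle\theta,b\rangle=O_P(\sqrt N)$ and $\sqrt t\sum_j|\theta_jb_j|=O_P(N)$. Since $\mu-b$ is negligible, $\sqrt t\langle\theta,\mu\rangle=O_P(N^{1/2+\eta})$. ∎

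*Proof of Lemma 4.5.* We work with the rescaled data $y_i$ and $\tilde Y_i=t(Y_i-m(\chi))$, and use $\hat\Gamma$ and $\hat c$ for their weighted covariances. The cut-off becomes $tk^{-1/4}$. Below, $A$ is a constant which may increase from line to line.

The distance to $\chi$ has a continuous law. Given $(\chi,h)$, the $k$ neighbouring pairs, taken in random order, are therefore independent, with the law of $(\mathcal X,Y)$ conditioned on $\|\mathcal X-\chi\|<h$. Under that law, $\|y\|^2\lesssim t$ and $\mathbb E\tilde Y^2\lesssim t^2$. By Lemma A.3(i), the mean kernel value is $\gtrsim N^{-q-1/2}$.

Chebyshev's inequality in Hilbert space now shows that the weighted means of $y$, $y\otimes y$, $\tilde Y$ and $\tilde Yy$ are within $O_P(t^Ak^{-1/2})$ of their population values. By (H5), $t^Ak^{-c}\to0$ for all $A,c>0$. This settles $d$ and $m_{\rm LCRE}$. It also settles $m_{\rm LMRE}$ and $m_\theta$, whose population denominators were bounded away from zero above.

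For $m_{\rm LLRE}$, Lemma A.5 gives $\hat c=\hat\Gamma\psi+O_P(t^Ak^{-1/2})$. Hence
$$\hat\Gamma^\dagger\hat c=\psi-z+O_P(t^Ak^{-1/4}),$$
where $z$ is the projection of $\psi$ on the discarded eigenspaces. It remains to bound $\langle z,\mu\rangle$.

We have $\|z\|\lesssim\sqrt t$ and $\|\hat\Gamma z\|\le tk^{-1/4}\|z\|$. As $\Gamma$ is self-adjoint, $\Gamma=(Q+E)^*C$, and so
$$\|Cz\|\lesssim\|\Gamma z\|=O_P(t^Ak^{-1/4}).$$
Lemma A.3(ii), which is uniform over linear functions, gives
$$|\langle z,\mu-b\rangle|\lesssim N^\eta\langle Cz,z\rangle^{1/2}=O_P(t^Ak^{-1/8}).$$
Put $\tau=k^{-1/8}$. If $\lambda_j>\tau$ and $t\ge1$, then $c_j\ge\tau/2$. Therefore
$$|\langle z,b\rangle|\le2\tau^{-1}\|Cz\|\,\|b\|+\|z\|\Big(\sum_{\lambda_j\le\tau}b_j^2\Big)^{1/2}.$$
Under $\gamma$, the last sum has mean at most $t\tau^{(1-\rho)/2}\sum_j\lambda_j^{(1+\rho)/2}$, and this series converges by (H2). Altogether, $\langle z,\mu\rangle=O_P(t^Ak^{-(1-\rho)/32})=o_P(1)$. ∎

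*Proof of Theorem 4.2.* Choose $\eta$ small. By Appendix 1, $r_n=o(N/t)$ and $\Delta_2,\Delta_3\to\Delta_Lm(\chi)$. By Theorem 4.1(i), $th^2/N\to1+\rho$ in probability. The first two expansions now follow from Theorem 4.1(ii) and (iii).

If $\rho>0$, then (2) gives
$$\frac{S_1-S_2}{S_1}\cdot\frac{S_2}{S_2-S_3}\longrightarrow\rho\cdot\frac2\rho=2 .$$
By Theorem 4.1(iii) and (iv),
$$m_{\rm LMRE}-m_{\rm LCRE}=2(m_{\rm LLRE}-m_{\rm LCRE})+o_P(h^2).\tag{A6}$$
This proves the remaining claims. ∎

*Proof of Theorem 4.3.* Theorem 4.1(i) gives $\hat\alpha=S_2/(2S_1)+O_P(N^{\eta-1/2})$. By parts (ii) and (iii) of that theorem,
$$m_{\rm FULL}-m(\chi)=\Big(\hat\alpha S_1-\frac{S_2}2\Big)\frac{\Delta_2}t+O_P(r_n)=O_P(r_n).$$
Under (H6), this is $o_P(h^2)$ for small $\eta$. Part (ii) follows from (A6). ∎

*Proof of Proposition 3.1.* Here $\lambda_j=\{(j-\frac12)\pi\}^{-2}$, $e_j(s)=\sqrt2\sin((j-\frac12)\pi s)$ and $\rho=1/2$. We have $\nabla m(x)=f'\circ x$ and $\partial_j^2m(x)=\int f''(x)e_j^2$, so (H3) holds.

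Let $E_j(s)=\int_s^1e_j$, which is bounded by $\sqrt{2\lambda_j}$. Integration by parts and Itô's formula give
$$\partial_jm(\chi)=f'(0)E_j(0)+\int_0^1E_j\,f''(\chi)\,d\chi+\frac12\int_0^1E_j\,f'''(\chi)\,ds .$$
Thus $\mathbb E(\partial_jm)^2=O(\lambda_j)$. Next,
$$\partial_j^2m(\chi)-I=-\int_0^1f''(\chi(s))\cos((2j-1)\pi s)\,ds .$$
By the inequalities of Bessel and Cauchy–Schwarz, $\Delta_p=I+O(N^{-1/2})$.

Finally, $\sum_j\log(1+t\lambda_j)=\log\cosh\sqrt t$. Applying $t\,d/dt$ gives $S_1$, and $S_{p+1}=S_p-(t/p)\,dS_p/dt$. Hence
$$(S_1,S_2,S_3)=\sqrt t\,\big(\tfrac12,\tfrac14,\tfrac3{16}\big)+o(1).$$
Equation (1) becomes $\sqrt t=8\ell/3+O(1)$. Therefore $r_n=O(\ell^{-3/2+\eta})$ and $\hat\alpha=\frac14+O_P(\ell^{-1/2+\eta})$. Substituting these values into Theorem 4.1 gives the table. ∎
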